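# Confounded beliefs in vaccine trials: sharp bounds and an $n^{-1/4}$ limit when participants do not under-react

Claude

*Autonomous unpublished manuscript*

## Abstract

Stensrud, Nevo and Obolski showed that one question about treatment belief can separate immunological from behavioral vaccine effects, provided that belief and infection have no unmeasured common cause. We study how much survives without this condition. We consider a 1:1 trial in which participants state a probability of being vaccinated, bounded away from 0 and 1, and do not under-react to their own side effects. Unmeasured traits such as optimism may affect both belief and risk. An observable index of overconfidence then bounds the hidden imbalance between the arms. This gives bounds on the efficacy against an ideal placebo, which are sharp for continuous beliefs and collapse to a point when the answers are calibrated.

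The robustness has an unavoidable price. At every calibrated law with non-degenerate beliefs and outcomes, each uniformly valid confidence interval has expected length of order at least $n^{-1/4}$, even if there is no confounding. For continuous beliefs we find the exact constant and attain it. Under an individual updating model and a common linear response to belief, the same rate is optimal for the original efficacy estimands, at calibrated laws with linear outcome regressions.

## 1 Introduction

Participants in a blinded vaccine trial can learn about their assignment from fever or a sore arm, and may then change their behavior. Stensrud, Nevo and Obolski [1] proposed recording what each participant believes. They showed that adjusting for this variable identifies immunological, behavioral and total effects, and they gave standard regression and weighting estimators.

Their argument excludes unmeasured common causes of belief and infection. An optimist, however, may be both more likely to feel vaccinated and more sociable. Axelrod, Obolski and Nevo [2] allow such traits and derive bounds for a binary belief. Other recent work uses proxies for unblinding under the usual exchangeability conditions [3], or infections that the vaccine does not target [4, 5]. General sensitivity analyses also apply, but the analyst must supply the strength of confounding, either directly or relative to measured covariates [6, 7].

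These approaches leave a special feature of the belief variable unused: it is a forecast of a randomized quantity that the investigator knows. Bayesian models of trial participants are familiar in economics [8–10]. A perfectly Bayesian belief would be a propensity score for the participant's private information, and would therefore balance that information [11]. Optimism destroys this balance. We show that it cannot do so without making the forecasts visibly overconfident.

In this article we replace the no-confounding condition by the condition that participants, who state a probability, do not under-react to their evidence. Neither condition implies the other. First, we find the identified set for the efficacy against an ideal placebo when beliefs are continuous, and show that a yes/no guess cannot replace the probability. Second, we prove an $n^{-1/4}$ lower bound for confidence intervals at non-degenerate calibrated laws. The bound already holds with one binary confounder and Bayesian participants. Third, we construct an interval that attains the rate, and also the constant when beliefs are continuous. Under a linear response model, we carry the rate over to the estimands of [1].

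## 2 Preliminaries

Consider a blinded trial with $n$ independent participants in each of the arms $A=1$ (vaccine) and $A=0$ (placebo). Write $P_a$ and $E_a$ for probabilities and expectations in arm $a$. After side effects have appeared, and before follow-up, each participant states a probability $B$ of having received the vaccine. The *stated odds* are
$$X=\frac{B}{1-B}.$$
Let $Y\in\{0,1\}$ indicate infection. We observe $(A,B,Y)$.

Let $U$ collect unmeasured baseline traits, of any dimension. By randomization, $U$ has the same law in both arms. As in [1], $Y^{a,m}$ is the outcome under treatment $a$ and a convincing message $m\in\{0,1\}$ about vaccination status, and
$$VE(m)=1-\frac{E(Y^{1,m})}{E(Y^{0,m})},\qquad VE_t=1-\frac{E(Y^{1,1})}{E(Y^{0,0})}.$$
We impose the dismissible component condition of [1] only within levels of the unmeasured $U$.

**Assumption 1 (Latent dismissibility).** There are functions $\mu_a(u,b)\in[0,1]$ with $E_a(Y\mid U,B)=\mu_a(U,B)$ and $E(Y^{a,m}\mid U)=\mu_a(U,m)$.

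**Assumption 2 (Overlap).** We have $B\in[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. The law of $(U,B)$ under $P_1$ has a density $\Lambda$ with respect to its law under $P_0$.

Thus $\Lambda$ is the correct odds of vaccination given $(U,B)$. We call a joint specification of these variables a *mechanism*.

## 3 Causal effects under confounded beliefs

### 3.1 Trial with an ideal placebo

An ideal placebo is inert but produces the same beliefs as the vaccine at every level of $U$. The risk under such a placebo, and the efficacy against it, are
$$\psi=E_1\{\mu_0(U,B)\}=E_0(\Lambda Y),\qquad VE^*=1-\frac{E_1(Y)}{\psi}.$$
The contrast $VE^*$ is an immunological effect of the natural direct type [12, 13]. The difference $\psi-E_0(Y)$ is the behavioral effect of broken blinding. Adjusting for belief alone replaces $\psi$ by
$$\nu=E_1\{r(B)\},\qquad r(b)=E_0(Y\mid B=b).$$

### 3.2 Belief formation

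The ratio $H=\Lambda/X$ is the factor that would correct a participant's stated odds.

**Assumption 3 (No under-reaction).** $E_1(H)\le E_0(H)$.

In words, vaccine recipients do not need a larger upward correction, on average, than placebo recipients. A sufficient condition is an individual version of Grether's updating model [14],
$$X=\omega(U)\,\Lambda^{\gamma(U)},\qquad \omega(U)>0,\quad \gamma(U)\ge1. \tag{1}$$
Here a participant starts from personal prior odds $\omega(U)$ and weights the evidence by $\gamma(U)$. If a participant applies this rule to the likelihood ratio of all their sensations given $U$, that ratio can be recovered from $(U,B)$ and so equals $\Lambda$.

We call participants *Bayesian* if $\gamma\equiv1$. Their priors may be wrong, and may be related to risk in any way. Multiplicative reporting noise that is independent of arm and sensations can be included in $\omega(U)$.

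### 3.3 Identification from overconfidence

Let $\lambda(B)=E_0(\Lambda\mid B)$ be the actual odds of vaccination among those who answer $B$. Define the observable quantities
$$g=\frac{\lambda}{X},\qquad \Delta=E_0(g)-E_1(g),\qquad V=E_0\{Xr(1-r)\}.$$
The index $\Delta$ measures overconfidence: it is positive when the answers typical of the vaccine arm overstate the odds, relative to those typical of the placebo arm. We call an observed law *calibrated* if $g\equiv1$, that is, if $\Pr(A=1\mid B)=B$.

**Proposition 1.** *Under Assumptions 1–3,*
$$E_0\{X(H-g)^2\}\le\Delta, \tag{2}$$
*with equality for Bayesian participants. Consequently,*
$$(\psi-\nu)^2\le\Delta\,E_0\big[X\{\mu_0(U,B)-r(B)\}^2\big]\le\Delta V. \tag{3}$$
*If $\Delta=0$, then $A$ and $U$ are independent given $B$, and $\psi=\nu$.*

All proofs are in the Appendix. The step from (2) to (3) is a weighted form of the omitted variable bias bound of Chernozhukov et al. [6, Theorem 2]. The new element is (2). Its left side measures hidden imbalance and would ordinarily be a sensitivity parameter. Here the data bound it, and for Bayesian participants they identify it.

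We have $\Delta=0$ whenever the law is calibrated, however badly blinding is broken. We also have $\Delta=0$ whenever $B$ has the same law in both arms, however miscalibrated it is.

To describe the exact identified set, let $dQ=Xr(1-r)\,dP_0$. For a function $\varphi\ge0$ of $B$, put
$$T(\varphi)=\int\min(c,\varphi)\,dQ,$$
where $c\in[0,\infty]$ is the largest value with $\int\min(c,\varphi)^2\,dQ\le\Delta$.

**Proposition 2.** *Consider an observed law for which $B\in[\varepsilon,1-\varepsilon]$, the density ratio $\lambda$ exists, and $B$ has no atoms. This law is compatible with Assumptions 1–3 if and only if $\Delta\ge0$. The compatible values of $\psi$ then form the interval*
$$\Big[\nu-T\Big(\frac{g}{1-r}\Big),\ \nu+T\Big(\frac gr\Big)\Big].$$
*If $V>0$ and $g\ge\sqrt{\Delta/V}$, this interval is $\nu\pm\sqrt{\Delta V}$.*

### 3.4 A binary guess is not enough

**Proposition 3.** *Suppose that only the guess $G=I(B>1/2)$ is recorded in place of $B$. Suppose also that $0<P_0(G=1)\le P_1(G=1)<1$ and $0<E_0(Y\mid G)<1$. Then every $\psi\in(0,1)$ arises from a mechanism that reproduces the data, has Bayesian participants, and satisfies Assumptions 1–3 for some $\varepsilon>0$.*

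This includes trials with identical guess rates in the two arms.

## 4 Estimation

Fix $\varepsilon>0$ and $\alpha\in(0,1/2)$. Let $\mathcal M$ be the class of mechanisms satisfying Assumptions 1–3. Let $\mathcal M_2$ be the subclass with binary $U$ and Bayesian participants.

A sequence of confidence sets $C_n$ is *honest* on a class if the lower limit of its worst-case coverage is at least $1-\alpha$. Write $|C_n|$ for its Lebesgue measure. With $Z$ standard normal and $z=\Phi^{-1}(1-\alpha)$, let
$$c_\alpha=2E\sqrt{(Z+z)_+},\qquad s^2=\operatorname{Var}_0(X)+\operatorname{Var}_1(1/X).$$
For example, $c_{0.05}\approx2.42$.

### 4.1 Lower bound

At a calibrated law, $\psi$ is identified and equals the simple mean $E_0(XY)$. Our main result shows that honest root-$n$ inference is nevertheless impossible when $V>0$.

**Proposition 4.** *Let $P$ be a calibrated law with $B\in[\varepsilon,1-\varepsilon]$ not constant, and let $C_n$ be confidence sets for $\psi$.*

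*(i) If $B$ has no atoms and $C_n$ is honest on $\mathcal M$, then*
$$\liminf_{n\to\infty}n^{1/4}E_P|C_n|\ge c_\alpha\sqrt{sV}.$$

*(ii) If $C_n$ is honest on $\mathcal M_2$, then, with or without atoms,*
$$\liminf_{n\to\infty}n^{1/4}E_P|C_n|\ge c_\alpha\kappa\sqrt s,\qquad \kappa=\sup_{0<q<1}\frac{E_1\{\min(q,r)-qr\}}{\sqrt{q(1-q)}}.$$
*Here $\kappa>0$ whenever $V>0$, and $\kappa=\sqrt V$ when $r$ is constant.*

The bound holds at each such $P$, including when $P$ is generated without confounding. The reason is that confounding of strength $\delta$ shifts $\psi$ by order $\delta$, but need only change the observed law by order $\delta^2$. Square roots of estimated squared distances produce the same exponent in nonparametric confidence balls [15].

### 4.2 An optimal interval

Set aside a pilot sample whose size in each arm tends to infinity and is $o(n)$. Use it to choose functions $\hat f$ and $\hat r$ of $B$, as guesses for $g$ and $r$. We require only that $0\le\hat r\le1$ and that $|\hat f|$ is bounded by a fixed constant. On the remaining $N$ participants per arm, compute the sample quantities
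$$\begin{aligned}
\hat\nu&=\hat E_1(\hat r)+\hat E_0\{X\hat f(Y-\hat r)\},& \hat V&=\hat E_0\{X(Y-\hat r)^2\},\\
\hat D&=\hat E_1(1/X-2\hat f)+\hat E_0(X\hat f^2),& \hat s^2&=\widehat{\operatorname{Var}}_1(1/X-2\hat f)+\widehat{\operatorname{Var}}_0(X\hat f^2).
\end{aligned}$$
Choose $\rho_n\to\infty$ with $\rho_n=O(\log n)$, and set
$$\hat C_n=\hat\nu\pm\left[\sqrt{\Big(\hat D+\frac{z\hat s+\rho_n^{-1}}{\sqrt N}\Big)_+\Big(\hat V+\frac{\rho_n}{\sqrt N}\Big)}+\frac{\rho_n}{\sqrt N}\right].$$

**Proposition 5.** *(i) The interval $\hat C_n$ is honest on $\mathcal M$, however poor $\hat f$ and $\hat r$ are.*

*(ii) Under a mechanism in $\mathcal M$, suppose that $\hat f\to g$ and $\hat r\to r$ in $L^2(P_0)$, in probability. Then the endpoints converge in probability to $\nu\pm\sqrt{\Delta V}$.*

*(iii) Let $P$ be as in Proposition 4. If $E\int(\hat f-1)^2dP_0=o(n^{-1/2})$ and $E\int(\hat r-r)^2dP_0\to0$, then*
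$$n^{1/4}E_P|\hat C_n|\to c_\alpha\sqrt{sV}.$$

The conditions in (iii) can be met without smoothness. Take $\hat f\equiv1$, and let $\hat r$ be the histogram regression estimate on equal bins. This estimate is consistent in mean squared error for every law if the number of bins tends to infinity more slowly than the pilot size [16, Theorem 4.2]. Hence a single procedure attains Proposition 4(i) at every calibrated law with continuous beliefs.

### 4.3 Effects under a convincing message

Nobody in our trial is certain of their assignment, so Assumptions 1–3 leave $\mu_a(U,0)$ and $\mu_a(U,1)$ unrestricted. The estimands of [1] therefore require a response model.

**Assumption 4 (Common linear response).** For $b\in[0,1]$, $\mu_a(u,b)=\xi_a(u)+\beta_ab$.

The level $\xi_a(U)$ may still be confounded with belief. Let $\mathcal M_{\rm lin}$ consist of the mechanisms satisfying Assumptions 1, 2 and 4 and model (1). Put $b_a=E_a(B)$, $d=b_1-b_0$ and $\psi'=E_0\{\mu_1(U,B)\}$. When $d\ne0$,
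$$\begin{aligned}
E(Y^{0,m})&=E_0(Y)+\frac{m-b_0}{d}\{\psi-E_0(Y)\},\\
E(Y^{1,m})&=E_1(Y)+\frac{m-b_1}{d}\{E_1(Y)-\psi'\}.
\end{aligned}\tag{4}$$

**Proposition 6.** *(i) In $\mathcal M_{\rm lin}$, all four means $E(Y^{a,m})$ are identified at every calibrated law with nonconstant $B$.*

*(ii) Let $P$ be such a law, and suppose that both regressions $E_a(Y\mid B=b)$ are linear functions mapping $[0,1]$ into $(0,1)$. Consider any of $VE(0)$, $VE(1)$ and $VE_t$. Every confidence set that is honest on $\mathcal M_{\rm lin}\cap\mathcal M_2$ satisfies $\liminf n^{1/4}E_P|C_n|>0$. There is an interval that is honest on $\mathcal M_{\rm lin}$ and has length $O_P(n^{-1/4})$.*

In the alternatives used for this lower bound, the observed outcome regressions remain exactly linear. Checking the outcome model therefore cannot reveal the confounding.

## 5 Examples

### 5.1 Precision in an influenza trial

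We use the figures that [1] takes from an influenza trial [17]. Injection-site pain occurs in 50% of vaccine recipients and 21% of placebo recipients. The infection risks are 0.09 and 0.17.

Suppose, hypothetically, that beliefs depend only on pain and are calibrated, so that $B\approx0.70$ with pain and $B\approx0.39$ without. Suppose also that the placebo risk is 0.17 at both beliefs. Then Proposition 1 identifies $VE^*\approx0.47$.

Here $s^2\approx0.843$ and $\kappa^2=V\approx0.141$, so Propositions 4(ii) and 5(iii) match. The table gives the leading terms of the lengths of 95% intervals for $\psi$.

| Participants per arm | Wald interval assuming no confounding, $1.81\,n^{-1/2}$ | Optimal honest interval, $0.87\,n^{-1/4}$ |
|---|---|---|
| 400 | 0.09 | 0.19 |
| 4,000 | 0.03 | 0.11 |
| 40,000 | 0.01 | 0.06 |

Halving the honest interval takes sixteen times as many participants.

### 5.2 Calibration alone does not suffice

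Keep the same observed law, and consider two equally common types. The first has pain with probability 0.02 under placebo and 0.60 under vaccine. The second has pain with probability 0.40 in both arms. Without pain, both have placebo risk 0.17. With pain, their placebo risks are 0.57 and 0.15.

The data are unchanged, but $\psi=0.286$ and $VE^*\approx0.69$. Assumption 3 fails: after pain, the first type states odds of 2.4 when the correct odds are 30.

## 6 Discussion

If participants state probabilities and do not under-react, their answers reveal how large the hidden imbalance can be. Calibration then restores identification of $VE^*$, but does not restore root-$n$ inference. The lower bound concerns a single belief question. If Bayesian participants also stated $\omega(U)$ without error before injection, then $\psi=E_0\{XY/\omega(U)\}$ would be an ordinary mean.

The results have limitations. First, Assumption 3 can be refuted, through $\Delta<0$, but it cannot be verified. Under-reaction is common in laboratory studies [18], although people tend to over-react to weak signals [19]. If only $\gamma(U)\ge\gamma_0>0$ is credible, our bounds apply with $X^{1/\gamma_0}$ in place of $X$. The assumption can also fail if traits unknown to the participant change the diagnostic value of side effects.

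Second, Proposition 2 is sharp under Assumption 3, and the stronger model (1) may give a smaller set. The bounds can also be wide, especially relative to a rare outcome, because they allow $U$ to determine infection. The middle term of (3) shows how knowledge about risk heterogeneity narrows them.

Third, the optimality results are asymptotic and concern calibrated laws. We do not claim that $\hat C_n$ is shortest elsewhere.

## References

1. Stensrud MJ, Nevo D, Obolski U. Distinguishing immunological and behavioral effects of vaccination. *Epidemiology*, 2024. arXiv:2311.08335.
2. Axelrod R, Obolski U, Nevo D. Nonparametric bounds for vaccine effects in randomized trials. arXiv:2510.25296.
3. Xu DA, et al. Proximal reconciliation of conflicting trials with unmeasured unblinding. arXiv:2611.39063.
4. Gonçalves BP, Olliaro PL, Sullivan SG, Cowling BJ. Natural direct effects of vaccines and post-vaccination behaviour. arXiv:2602.15095.
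5. Etievant L. Using nontargeted HPV infections in studies with risk compensation. arXiv:2605.11768.
6. Chernozhukov V, Cinelli C, Newey WK, Sharma A, Syrgkanis V. Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398.
7. McClean A, Branson Z, Kennedy EH. Calibrated sensitivity models. arXiv:2405.08738.
8. Malani A. Identifying placebo effects with data from clinical trials. *Journal of Political Economy*, 2006.
9. Chassang S, Snowberg E, Seymour B, Bowles C. Accounting for behavior in treatment effects: new applications for blind trials. *PLoS ONE*, 2015.
10. Chemla G, Hennessy CA. Controls, belief updating, and bias in medical RCTs. *Journal of Economic Theory*, 2019.
11. Rosenbaum PR, Rubin DB. The central role of the propensity score in observational studies for causal effects. *Biometrika*, 1983.
12. Robins JM, Greenland S. Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, 1992.
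13. Pearl J. Direct and indirect effects. *Uncertainty in Artificial Intelligence*, 2001.
14. Grether DM. Bayes rule as a descriptive model: the representativeness heuristic. *Quarterly Journal of Economics*, 1980.
15. Li K-C. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 1989.
16. Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
17. Cowling BJ, et al. Protective efficacy against pandemic influenza of seasonal influenza vaccination in children in Hong Kong: a randomized controlled trial. *Clinical Infectious Diseases*, 2012.
18. Benjamin DJ. Errors in probabilistic reasoning and judgment biases. *Handbook of Behavioral Economics*, vol. 2, 2019.
19. Augenblick N, Lazarus E, Thaler M. Overinference from weak signals and underinference from strong signals. *Quarterly Journal of Economics*, 2025.
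20. Pratt JW. Length of confidence intervals. *Journal of the American Statistical Association*, 1961.

## Appendix: Proofs

### A.1 Model (1) implies Assumption 3

Randomization gives $E_0(\Lambda\mid U)=1$. Under (1), $H=\Lambda^{1-\gamma(U)}/\omega(U)$, so
$$(\Lambda-1)H\le(\Lambda-1)/\omega(U)$$
pointwise. Taking expectations given $U$ yields $E_0(\Lambda H\mid U)\le E_0(H\mid U)$, and hence $E_1(H)\le E_0(H)$. Equality holds when $\gamma\equiv1$. ∎

### A.2 Proof of Proposition 1

We have $E_0(H\mid B)=g$ and $E_0(H)=E_0(g)=E_1(1/X)<\infty$. Since $XH=\Lambda$ and $Xg=\lambda$, we also have $E_0(XH^2)=E_1(H)$ and $E_0(Xg^2)=E_1(g)$. Therefore
$$E_0\{X(H-g)^2\}=E_1(H)-E_1(g)=\Delta+E_1(H)-E_0(H).$$
Assumption 3 gives (2), and A.1 gives the equality case.

Next, $\psi=E_0\{XH\mu_0(U,B)\}$ and $\nu=E_0(Xgr)$. Conditioning on $B$ shows that
$$\psi-\nu=E_0\big[X(H-g)\{\mu_0(U,B)-r\}\big].$$
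The Cauchy–Schwarz inequality gives the first part of (3). The second follows from $\operatorname{Var}_0\{\mu_0(U,B)\mid B\}\le r(1-r)$.

If $\Delta=0$, then $H=g$. Thus $\Lambda$ is a function of $B$ alone, which is the stated independence. ∎

### A.3 Proof of Proposition 2

*Necessity.* By (2), $\Delta\ge0$. Since $Y$ is binary, we can write
$$E_0(H\mid B,Y)=g+t(B)(Y-r),$$
with $t=0$ where $r\in\{0,1\}$. Nonnegativity of $H$, together with Jensen's inequality applied to (2), gives
$$-\frac g{1-r}\le t\le\frac gr\ \text{ where }0<r<1,\qquad\int t^2\,dQ\le\Delta. \tag{5}$$
Moreover, $\psi-\nu=\int t\,dQ$.

Let $c$ be the constant defining $T(g/r)$. If $c=\infty$, the function $g/r$ satisfies (5) and clearly maximizes $\int t\,dQ$. If $c<\infty$, continuity gives $\int\min(c,g/r)^2dQ=\Delta$. For $c>0$, the function $\min(c,g/r)$ maximizes $2ct-t^2$ pointwise, so it maximizes $\int t\,dQ$ under (5). For $c=0$ we have $\Delta=0$, which forces $t=0$. The minimum is found by applying the same argument to $-t$. The constraints are convex, so $\nu+\int t\,dQ$ ranges over exactly the stated interval.

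*Sufficiency.* Let $\Delta\ge0$ and let $t$ satisfy (5). For a point $v=(b,y)$, put
$$\ell(v)=\frac{b}{1-b}\big[g(b)+t(b)\{y-r(b)\}\big]\ge0.$$
Then $E_0(\ell\mid B)=\lambda$, so $E_0(\ell)=1$. Set $J=E_0(\ell-1)_+=E_0(1-\ell)_+$. We use the decomposition into two-point laws familiar from Skorokhod embedding. The trait $U$ takes one of two forms.

- It is a single point $v$ with $\ell(v)=1$, distributed as $P_0$ restricted to $\{\ell=1\}$.
- It is a pair $(v_-,v_+)$ with $\ell_-=\ell(v_-)<1<\ell(v_+)=\ell_+$, distributed as $J^{-1}(\ell_+-\ell_-)P_0(dv_-)P_0(dv_+)$. There are no pairs if $J=0$.

The pairs have total mass $P_0(\ell\ne1)$, so this is a probability law. We use it in both arms.

A participant with a single point selects that point. Under placebo, a participant with a pair selects $v_+$ and $v_-$ with probabilities
$$\frac{1-\ell_-}{\ell_+-\ell_-}\quad\text{and}\quad\frac{\ell_+-1}{\ell_+-\ell_-}.$$
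Under vaccine, these probabilities are multiplied by $\ell_+$ and $\ell_-$ respectively, and they still sum to one. Integrating out the other member of the pair shows that the selected point has law $P_0$ under placebo and $\ell\,dP_0$ under vaccine.

Let $B$ be the first coordinate of the selected point. Because there are no atoms, the members of a pair almost surely have different first coordinates. Hence $(U,B)$ determines the selected point. Let $\mu_0(U,B)$ be its second coordinate, and let $\mu_1(u,b)=E_1(Y\mid B=b)$. Define these functions arbitrarily elsewhere.

This mechanism reproduces the observed law and has $\Lambda=\ell$. Furthermore,
$$E_1(H)=E_0(XH^2)=E_1(g)+\int t^2dQ\le E_0(g)=E_0(H).$$
So Assumptions 1–3 hold, and $\psi=E_0(\ell Y)=\nu+\int t\,dQ$.

Finally, if $g\ge\sqrt{\Delta/V}$, the constants $t=\pm\sqrt{\Delta/V}$ satisfy (5) and attain (3). ∎

### A.4 Proof of Proposition 3

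Write $p_a=P_a(G=1)$ and take $k$ large. Let everybody have a side effect with probability $k/(k+1)$ under vaccine and $1/(k+1)$ under placebo, so that $\Lambda\in\{k,1/k\}$. Use three Bayesian types with prior odds $2k$, $1$ and $1/(2k)$, in proportions
$$p_0-\frac{p_1-p_0}{k-1},\qquad\frac{(p_1-p_0)(k+1)}{k-1},\qquad1-p_1-\frac{p_1-p_0}{k-1}.$$
These types have $G=1$ always, exactly after a side effect, and never. This reproduces $p_0$ and $p_1$.

Let the vaccine risk be $E_1(Y\mid G)$. Let the placebo risk be $x\in[0,1]$ after a side effect. Without a side effect, choose it as the function of $G$ that reproduces $E_0(Y\mid G)$. For large $k$ this function lies in $[0,1]$ for every $x$, because the placebo probability of a side effect given $G$ tends to zero. All these risks are functions of $(U,B)$.

Now $\psi$ is continuous in $x$. It is at most $1/(k+1)$ at $x=0$ and at least $k/(k+1)$ at $x=1$. Since $k$ can be arbitrarily large, the claim follows. ∎

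### A.5 A construction with two Bayesian types

**Lemma.** *Fix an observed law. Suppose that $q\in(0,1)$ and $0<|\delta|<1$ satisfy*
$$w:=q+\frac{g-1}{\delta}\in(0,1),\qquad\delta^2E_0\{Xw(1-w)\}=\Delta. \tag{6}$$
*Then the laws of $B$ in the two arms arise from Bayesian participants with a binary baseline trait $U$, where $P_0(U=1\mid B)=w$ and $H=1+\delta(U-q)$.*

*Proof.* Define the placebo law of $(U,B)$ by $P_0(U=1\mid B)=w$, and put $H=1+\delta(U-q)>0$. Then $E_0(H\mid B)=g$. Define the vaccine law to have density $XH$ with respect to the placebo law. Its $B$-marginal has density $Xg=\lambda$, as required.

It remains to check randomization. By (6),
$$E_1(H)=E_0(XH^2)=E_1(g)+\delta^2E_0\{Xw(1-w)\}=E_0(g)=E_0(H).$$
Since $H$ is a nonconstant affine function of the binary $U$, the law of $U$ is the same in both arms. Finally, $X=\Lambda/H$, which is (1) with $\omega(U)=1/H$ and $\gamma\equiv1$. ∎

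### A.6 Proof of Proposition 4

*Step 1: nearby observed laws.* Calibration gives $E_0(X)=E_1(1/X)=1$. For small $\eta>0$, define
$$dP_0^\eta=\{1+\eta(X-1)\}\,dP_0,\qquad dP_1^\eta=\{1+\eta(1/X-1)\}\,dP_1.$$
The law of $Y$ given $(A,B)$ is unchanged. Uniformly in $B$,
$$g_\eta=1+\eta(1/X-X)+O(\eta^2).$$
Calibration also gives $E_0(1/X)=1+\operatorname{Var}_1(1/X)$ and $E_1(X)=1+\operatorname{Var}_0(X)$. It follows that
$$\Delta_\eta=\eta s^2+O(\eta^2),\qquad\nu_\eta=\nu+O(\eta),\qquad V_\eta=V+O(\eta).$$

*Step 2: attainable values.* We show that mechanisms in the relevant class, with observed law $P^\eta$, attain every $\psi$ in
$$\nu\pm\{K-o(1)\}\,s\sqrt\eta. \tag{7}$$
For (i), we may assume $V>0$. Proposition 2 then gives (7) with $K=\sqrt V$, because $g_\eta\ge\sqrt{\Delta_\eta/V_\eta}$ for small $\eta$.

For (ii), fix $q\in(0,1)$. We have
$$\delta^2w(1-w)=\delta^2q(1-q)+\delta(1-2q)(g_\eta-1)-(g_\eta-1)^2.$$
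The equation in (6) for $P^\eta$ is therefore the quadratic
$$\delta^2q(1-q)\{1+O(\eta)\}+\delta\,O(\eta)=\eta s^2+O(\eta^2).$$
Its roots are $\delta=\pm\{1+o(1)\}\,s\sqrt{\eta/\{q(1-q)\}}$. For both roots, $w=q+O(\sqrt\eta)$ uniformly, so the Lemma applies.

In the placebo arm, couple the Bernoulli variables $U$ and $Y$ given $B$ so that their covariance is $\tau\{\min(w,r)-wr\}$. Every $\tau\in[0,1]$ is feasible, by mixing the independent and comonotone couplings. In the vaccine arm, let $Y$ be independent of $U$ given $B$. Then
$$\psi=E_0^\eta(XHY)=\nu_\eta+\delta\tau\,E_0^\eta\big[X\{\min(w,r)-wr\}\big].$$
Varying $\tau$ and the root gives (7) with $K=E_1\{\min(q,r)-qr\}/\sqrt{q(1-q)}$.

*Step 3: testing.* Put $\eta=h/\sqrt n$ with $h>0$, and let $\sigma=hs$. Let $L_n$ be the likelihood ratio of the whole sample under $P^\eta$ relative to $P$. The scores $X-1$ and $1/X-1$ are bounded and centered. A Taylor expansion and the central limit theorem show that, under $P$, $\log L_n$ converges in law to $N(-\sigma^2/2,\sigma^2)$.

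Let $F_n$ be events with $\liminf P^\eta(F_n)\ge1-\alpha$, and put $k=\exp(\sigma^2/2-z\sigma)$. Then
$$P^\eta(F_n)-kP(F_n)\le1-E_P\min(L_n,k)\longrightarrow1-\alpha-k\,\Phi(z-\sigma).$$
Hence $\liminf P(F_n)\ge\Phi(z-hs)$.

*Step 4: expected length.* We may assume $K>0$. Fix $x\in\mathbb R$ and $h>x^2/(Ks)^2$. By (7), the value $\nu+xn^{-1/4}$ is attained at $P^{h/\sqrt n}$ for large $n$. Apply honesty and Step 3, and then let $h$ decrease to $x^2/(Ks)^2$. This gives
$$\liminf_nP\big(\nu+xn^{-1/4}\in C_n\big)\ge\Phi\Big(z-\frac{x^2}{K^2s}\Big).$$
As in Pratt [20], write the expected length as an integral of inclusion probabilities. Fatou's lemma yields
$$\liminf_nn^{1/4}E_P|C_n|\ge\int_{\mathbb R}\Pr\Big(Z+z>\frac{x^2}{K^2s}\Big)\,dx=c_\alpha K\sqrt s.$$
This proves (i), and taking the supremum over $q$ proves the bound in (ii).

The quantity $\min(q,r)-qr$ is positive when $0<r<1$, so $V>0$ implies $\kappa>0$. It is also the covariance of two Bernoulli variables with means $q$ and $r$. The Cauchy–Schwarz inequality therefore gives $\kappa^2\le E_1\{r(1-r)\}=V$. For constant $r\in(0,1)$, equality holds at $q=r$. ∎

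### A.7 Proof of Proposition 5

Condition on the pilot sample. Let $\bar\nu,\bar D,\bar V,\bar s$ be the population versions of $\hat\nu,\hat D,\hat V,\hat s$. Since $E_0(XH\hat r)=E_1(\hat r)$,
$$\psi-\bar\nu=E_0\{X(H-\hat f)(Y-\hat r)\}.$$
Assumption 3 gives $E_1(H)\le E_1(1/X)$, and hence
$$E_0\{X(H-\hat f)^2\}=E_1(H)-2E_1(\hat f)+E_0(X\hat f^2)\le\bar D.$$
Thus $|\psi-\bar\nu|\le\sqrt{\bar D\bar V}$.

(i) All summands are bounded, uniformly over $\mathcal M$ and the pilot sample. By Chebyshev's inequality, $|\hat\nu-\bar\nu|$ and $|\hat V-\bar V|$ are at most $\rho_n/\sqrt N$ with probability tending to one uniformly. It remains to bound the probability of
$$\sqrt N(\bar D-\hat D)>z\hat s+\rho_n^{-1}.$$
If $\bar s\le N^{-1/4}$, Chebyshev's inequality bounds it by $\rho_n^2N^{-1/2}\to0$. If $\bar s>N^{-1/4}$, the Berry–Esseen theorem gives
$$\Pr\{\sqrt N(\bar D-\hat D)>z\bar s\}\le\alpha+O(N^{-1/4}).$$
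In addition, $|\hat s-\bar s|\le|\hat s^2-\bar s^2|^{1/2}=O_P(N^{-1/4})$ uniformly. So $z\hat s+\rho_n^{-1}\ge z\bar s$ with probability tending to one uniformly, and honesty follows.

(ii) Direct expansion gives
$$\begin{gathered}
\bar D=\Delta+E_0\{X(\hat f-g)^2\},\qquad\bar V=V+E_0\{X(\hat r-r)^2\},\\
\bar\nu=\nu+E_0\{X(g-\hat f)(\hat r-r)\}.
\end{gathered}$$
These converge to $\Delta$, $V$ and $\nu$, and the sampling errors vanish.

(iii) Here $g\equiv1$ and $\Delta=0$. Hence $\sqrt N\bar D\to0$ in mean, while $\bar s\to s$, $\hat s\to s$ and $\hat V\to V$ in probability. The Berry–Esseen theorem gives $\sqrt N\hat D\to sZ$ in law. Therefore
$$n^{1/4}|\hat C_n|\to2\sqrt{sV(Z+z)_+}$$
in law. Since $\hat V$ and $\hat s$ are bounded and $E|\sqrt N\hat D|=O(1)$, the left side has bounded second moments. The expectations therefore converge. ∎

### A.8 Proof of Proposition 6

(i) Randomization and Assumption 4 give $\psi-E_0(Y)=\beta_0d$ and $E_1(Y)-\psi'=\beta_1d$. They also give $E(Y^{a,m})=E_a(Y)+\beta_a(m-b_a)$. This proves (4).

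Under (1), $\Lambda>0$. Model (1) and calibration are both preserved when the arms are interchanged and $B$ is replaced by $1-B$. Thus Proposition 1 identifies both $\psi$ and $\psi'$. Finally, $d=\operatorname{Cov}_0(X,B)>0$, because $X$ is strictly increasing in the nonconstant $B$.

(ii) *Upper bound.* By the same symmetry, Proposition 5 gives intervals for $\psi$ and $\psi'$, each at level $1-\alpha/2$. Estimate $E_a(Y)$ and $b_a$ by their sample means, with margins $\rho_n/\sqrt n$. Report the range of the efficacy obtained from (4) over the resulting box, or the whole line if a denominator can vanish on the box. This interval is honest. Under $P$, the box has diameter $O_P(n^{-1/4})$ and shrinks to a point near which the formula is continuously differentiable.

*Lower bound.* Write $r_a(b)$ for the two linear regressions. Leave $P_0$ unchanged, and set
$$dP_1^\eta=\{1+\eta(b_1-B)\}\,dP_1,\qquad\eta=n^{-1/2},$$
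where $b_0$, $b_1$ and $d$ refer to $P$. Then
$$g_\eta=1+\eta(b_1-B),\qquad\Delta_\eta=\eta d-\eta^2\operatorname{Var}_1(B).$$
Take $q=1/2$. Since $X\,dP_0=dP_1$ as laws of $B$,
$$\delta^2E_0\{Xw(1-w)\}=\delta^2/4-\eta^2\operatorname{Var}_1(B).$$
Thus $\delta=2\sqrt{\eta d}$ solves (6). The function $w(b)=1/2+\eta(b_1-b)/\delta$ is linear, and maps $[0,1]$ into $(0,1)$ for large $n$.

Apply the Lemma, and define
$$\mu_0(u,b)=r_0(b)+\tau\{u-w(b)\},\qquad\mu_1(u,b)=r_1(b),$$
where $|\tau|\le\min_{b\in[0,1]}\min\{r_0(b),1-r_0(b)\}$. Each of these mechanisms belongs to $\mathcal M_{\rm lin}\cap\mathcal M_2$ and has observed law $P^\eta$. Since $E(U)=w(b_0)$,
$$E(Y^{0,m})=r_0(m)+\frac\tau2(m-b_0)\sqrt{\eta/d},\qquad E(Y^{1,m})=r_1(m)>0.$$
We have $|m-b_0|\ge\varepsilon$. As $\tau$ varies, each of the three efficacies therefore sweeps an interval $I_n$ whose length is at least a positive constant times $n^{-1/4}$.

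The likelihood ratio of the sample satisfies $E_P(L_n^2)=\{1+\eta^2\operatorname{Var}_1(B)\}^n\le e$. By the Cauchy–Schwarz inequality and honesty, uniformly over $\theta\in I_n$,
$$P(\theta\in C_n)\ge e^{-1}P^\eta(\theta\in C_n)^2\ge e^{-1}(1-\alpha)^2-o(1).$$
Integrating over $I_n$ completes the proof. ∎
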